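# H^∞ Optima of Matrix Valued Performance Functions: Sharp Integrability of the Dual and Hölder Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Helton, Merino and Walker attach an integrable dual function to each continuous local optimizer of a matrix valued $H^\infty$ problem. They assume a rank condition which needs at least $n^2$ design variables for an $n\times n$ performance. For $C^2$, strictly plurisubharmonic performance functions we replace it by the requirement that the largest eigenvalue have no critical point where the worst case occurs. We also admit optimizers that are merely bounded. An angle $\beta<\pi/2$, which measures the corners of the sublevel sets, then controls both variables. There is a dual function in $L^p$ for all $p<\pi/(2\beta)$. For each $s<1/2-\beta/\pi$ the optimizer is locally Hölder of order $s$ off a closed null set. It is Hölder on the whole closed disk if it is continuous, or if the sublevel sets are strictly starlike. For $\beta>0$ neither exponent can be raised. Under the original rank condition there is a bounded dual function. The results extend to compactly parametrized plant uncertainty.

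## 0 Introduction

Worst case design in the frequency domain leads to the problem of minimizing

$$\gamma(f)=\operatorname*{ess\,sup}_{|\zeta|=1}\|\Gamma(\zeta,f(\zeta))\| \tag{OPT}$$

over analytic $\mathbb C^N$ valued functions $f$ on the disk. Here $\Gamma$ takes nonnegative definite $n\times n$ values. The main $H^\infty$ result of Helton, Merino and Walker [HMW, Theorem 2] says that a *continuous* local optimizer has a dual function $\Psi\in L^1$, provided the $N$ matrices $\partial\Gamma/\partial z_\ell$ span all $n\times n$ matrices along its graph.

This leaves three difficulties. The rank condition forces $N\ge n^2$. A continuous optimizer need not exist. And the algorithms of [HMW, §4] require $\Psi\in L^2$, which is assumed there. A simple instance is their Case III,

$$\inf_f\ \sup_{|\zeta|=1}\ \max\left\{(\operatorname{Re}[\bar\zeta+f])^2,\ (\operatorname{Im}[\bar\zeta+f])^2\right\}, \tag{1}$$

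where the rank condition fails and the numerical behavior was poor. We shall see that its dual function lies in $L^p$ exactly when $p<2$. The number 2 comes from the right angles of the square sublevel sets, and Theorem 1 gives the corresponding exponent in general.

Flatness and optimality conditions for scalar performance go back to [HH] and [HMer]. Diagonal and block diagonal problems are studied in [HV] and [DHM]. Regularity of optimizers is known for scalar performance with smooth level sets under geometric hypotheses: see [HMar] for $N=1$, [S] for convex sublevel sets, and Whittlesey [W] for strictly hypoconvex ones. In its setting [W] gives more smoothness than we do.

The closest work on discontinuous extremals is that of Poletsky [Po], following Lempert [L]; see also [BDJ]. It gives Euler–Lagrange equations, with a bounded multiplier, for extremal disks in one fixed domain with a $C^2$ plurisubharmonic defining function. Our sublevel sets move with the frequency and may be nonconvex. They have corners where eigenvalues cross, and the multiplier can then be unbounded.

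We collect classical facts in §1 and state the result in §2. In §3 we construct a dual function against which the local Dirichlet integral of the optimizer is integrable. This estimate takes the place of continuity and yields the $L^p$ bound. In §4 it is localized to give Hölder continuity. Sharpness is shown in §5, and uncertainty is treated in §6.

Several devices are borrowed. The use of the F. and M. Riesz theorem is as in [HMW]. Composing an extremal with self maps of the disk, and pairing its derivative with the dual map, are familiar from [L] and [Po]. The factorization in Lemma 4.4 is that of Helson and Sarason [HS]. The Appendix uses the method of Pichorides [Pi].

# Part I. Bounded Optima

## 1 Recollections about Hardy and Dirichlet Spaces

Let $\mathbb D$ be the unit disk, $\mathbb T$ the circle, $m$ normalized arc length and $A$ area. Write $H^p_N$ and $\mathcal A_N$ for the $\mathbb C^N$ valued Hardy spaces and disk algebra. Put $a\cdot v=\sum a_\ell v_\ell$ and $P_w(t)=(1-|w|^2)/|t-w|^2$, and let $P[\,\cdot\,]$ be the Poisson integral.

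For $f\in H^\infty_N$ and $\zeta\in\mathbb T$, let $f(\zeta)$ be the limit of the means of $f$ over arcs centered at $\zeta$, or $0$ if there is no limit. The *essential graph* of $f$ is the support of the image of $m$ under $\zeta\mapsto(\zeta,f(\zeta))$. Set

$$V(w)=\int|f-f(w)|^2P_w\,dm,\qquad \mathcal D(\zeta,z)=\int\frac{|f(t)-z|^2}{|t-\zeta|^2}\,dm(t),\qquad \mathcal D(\zeta)=\mathcal D(\zeta,f(\zeta)).$$

If $\mathcal D(\zeta,z)<\infty$, the means of $|f-z|^2$ over arcs centered at $\zeta$ tend to $0$. Hence $z=f(\zeta)$, and $(\zeta,z)$ is in the essential graph. Moreover $(f(w)-f(\zeta))/(w-\zeta)$ is then in $H^2_N$ with squared norm $\mathcal D(\zeta)$. Therefore

$$(1-|w|^2)\frac{|f(w)-f(\zeta)|^2}{|w-\zeta|^2}\ \text{ is at most }\mathcal D(\zeta)\text{ and tends to }0\text{ as }|w|\to1. \tag{2}$$

Richter and Sundberg [RS] proved that $\pi\mathcal D(\zeta)=\int_{\mathbb D}|f'(w)|^2P_w(\zeta)\,dA(w)$. Since $|H|\le P[|H|]$ for $H\in H^1_N$, this gives

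$$\int_{\mathbb D}|H|(1+|f'|^2)\,dA\le\pi\int|H|(1+\mathcal D)\,dm. \tag{3}$$

We also use the following facts, for which see [D] and [G].

* **(F1)** (Hardy–Littlewood) $\|H\|_{L^{2p}(dA)}\le C_p\|H\|_{H^p}$ for $0<p<\infty$.
* **(F2)** $\int_{\mathbb D}|H(\xi)|\,|1-\bar w\xi|^{-1}dA(\xi)\le C\|H\|_{H^1}$, uniformly in $w\in\mathbb D$. This is Carleson's embedding theorem, which applies because $|1-\bar w\xi|\ge|\xi-w|$.
* **(F3)** (Hardy–Littlewood) If $0<s<1$ and $|H'(w)|\le C(1-|w|)^{s-1}$ near a point of $\mathbb T$, then $H$ is Hölder of order $s$ up to the boundary near that point.
* **(F4)** (Zygmund) If $\varphi$ is real with $|\varphi|\le\beta'$, the outer function $O=\exp(-\tilde\varphi+i\varphi)$ and its reciprocal are in $H^p$ for $p<\pi/(2\beta')$.

## 2 Characterizing Bounded Optima

### 2.1 Definitions and Notation

**Definition 1** A *performance function* is a $C^2$ map $\Gamma$ from $\mathbb T\times\mathbb C^N$ to the nonnegative definite $n\times n$ matrices which is strictly plurisubharmonic. By this we mean that $u^*\Gamma(\zeta,\cdot)u$ has positive definite Levi form for all $\zeta$ and all unit vectors $u$. We write $\rho=\|\Gamma\|$.

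Strict plurisubharmonicity is also part of the definition in [HMW]. We allow complex Fourier coefficients. The real coefficients used there are covered by Remark 3.3.

**Definition 2** A function $f_*\in H^\infty_N$ is a *local solution* to (OPT) if there is $\delta\in(0,1)$ such that $\gamma(h)\ge\gamma(f_*)$ whenever $h\in\mathcal A_N$ and $\|h-f_*(r\,\cdot)\|_\infty<\delta$ for some $r\in(1-\delta,1)$.

For $f_*\in\mathcal A_N$ this is the usual notion of a local solution in $\mathcal A_N$. Every global minimizer over $H^\infty_N$ also qualifies. Put $\gamma_*=\gamma(f_*)$, and let $Z$ be the compact set of points of the essential graph of $f_*$ at which $\rho=\gamma_*$.

The set of *active gradients* at $(\zeta,z)$ is

$$\mathcal K(\zeta,z)=\left\{\left(u^*\tfrac{\partial\Gamma}{\partial z_\ell}(\zeta,z)\,u\right)_{\ell=1}^N:\ |u|=1,\ \Gamma(\zeta,z)u=\rho(\zeta,z)u\right\}.$$

Let $S_{\beta'}$ denote the open sector $\{x\ne0:|\arg x|<\beta'\}$.

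**Definition 3** The point $(\zeta,z)$ is *noncritical* if $0$ is not in the convex hull of $\mathcal K(\zeta,z)$. Equivalently, there are $v\in\mathbb C^N$ and $\beta'<\pi/2$ with $a\cdot v\in S_{\beta'}$ for all $a\in\mathcal K(\zeta,z)$. The infimum of such $\beta'$ is the *corner angle* $\beta(\zeta,z)$.

Since $\mathcal K$ is locally bounded and has closed graph, a pair $v,\beta'$ that works at one point works nearby. So if all points of $Z$ are noncritical, then $\beta:=\sup_Z\beta(\zeta,z)<\pi/2$. We set

$$p_*=\frac{\pi}{2\beta}\in(1,\infty],\qquad s_*=\frac12-\frac\beta\pi .$$

A *dual function* for $f_*$ is a matrix function $\Psi\in L^1$ such that

$$\Psi\ge0,\qquad \int\operatorname{tr}\Psi\,dm=1,\qquad (\gamma_*I-\Gamma(\cdot,f_*))\Psi=0,\qquad \operatorname{tr}\left(\tfrac{\partial\Gamma}{\partial z_\ell}(\cdot,f_*)\Psi\right)\in\zeta H^1\quad(1\le\ell\le N).$$

Up to a transpose, these are the relations PDEQ⁺H^∞ of [HMW].

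One part of the theorem uses a geometric condition.

**(S)** For each $\zeta\in\mathbb T$ there is an entire map $v_\zeta:\mathbb C^N\to\mathbb C^N$ with $\operatorname{Re}a\cdot v_\zeta(z)>0$ whenever $\rho(\zeta,z)=\gamma_*$ and $a\in\mathcal K(\zeta,z)$.

Condition (S) implies that the points of $Z$ are noncritical. With $v_\zeta(z)=z-z_\zeta$ it says that the sublevel sets are strictly starlike. It holds if each $\rho(\zeta,\cdot)$ is convex and $\rho(\zeta,z_\zeta)<\gamma_*$ for some $z_\zeta$, as one sees by differentiating $u^*\Gamma u$ along the segment from $z$ to $z_\zeta$.

### 2.2 Main Result

**Theorem 1** *Let $\Gamma$ be a performance function and let $f_*\in H^\infty_N$ be a local solution to (OPT). Suppose that every point of $Z$ is noncritical.*

**(a)** *There is a dual function $\Psi$ which belongs to $L^p$ for every $p<p_*$. Both $\log\operatorname{tr}\Psi$ and $\mathcal D\operatorname{tr}\Psi$ are integrable, where $\mathcal D$ is formed with $f_*$. The performance is flat: $\|\Gamma(\cdot,f_*)\|=\gamma_*$ almost everywhere.*

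**(b)** *For each $s\in(0,s_*)$ there is a closed null set $\Sigma\subset\mathbb T$ such that $f_*$ is locally Hölder of order $s$ on $\overline{\mathbb D}\setminus\Sigma$. The complementary arcs $J$ of $\Sigma$ satisfy $\sum m(J)\log(1/m(J))<\infty$.*

**(c)** *If $f_*\in\mathcal A_N$, or if (S) holds, then $f_*$ is Hölder on $\overline{\mathbb D}$ of every order $s<s_*$, and every dual function belongs to $L^p$ for every $p<p_*$.*

**(d)** *Suppose there is a $C^1$ map $v$, defined near $Z$, with $a\cdot v(\zeta,z)=1$ for all $(\zeta,z)\in Z$ and $a\in\mathcal K(\zeta,z)$. Then $\beta=0$, the function $\Psi$ in (a) is bounded, and $\operatorname{tr}\Psi$ is Hölder of every order less than $1/2$.*

The proof occupies §3 and §4.

**Corollary 1** *Let $f_*\in\mathcal A_N$ be a local solution for a performance function, and assume the rank condition of [HMW, Theorem 2]. Then $f_*$ has a bounded dual function and is Hölder of every order less than $1/2$.*

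PROOF. The least norm solution of $\sum v_\ell\,\partial\Gamma/\partial z_\ell=I$ is $C^1$ near $Z$ and satisfies $a\cdot v=1$. Apply (c) and (d). □

**Corollary 2** EXISTENCE OF CONTINUOUS SOLUTIONS. *Let $\Gamma$ be a performance function and $\gamma_*=\inf_{\mathcal A_N}\gamma$. Suppose that $\{\rho\le c\}$ is compact for some $c>\gamma_*$, and that (S) holds. Then the infimum is attained in $\mathcal A_N$, and every minimizer over $H^\infty_N$ is Hölder continuous.*

PROOF. Lemma 3.1 below shows that $\gamma(h)\ge\gamma_*$ for every $h\in H^\infty_N$. A minimizing sequence $f_j\in\mathcal A_N$ is bounded, so we may assume it converges locally uniformly to some $f$. The same lemma gives $\rho(\zeta,f_j(r\zeta))\le\gamma(f_j)+C(1-r)$ with $C$ independent of $j$. Letting $j\to\infty$ and then $r\to1$ gives $\gamma(f)\le\gamma_*$. Now apply (c). □

## 3 The Dual Function

### 3.1 Basic Set Up

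We work in a setting that also covers uncertainty. Let $K$ be a compact metric space. Let $g(\zeta,y,z)$ be a real function on $\mathbb T\times K\times\mathbb C^N$, strictly plurisubharmonic in $z$. Assume that $g$ and its derivatives of order at most two in $(\theta,z)$ are jointly continuous, where $\zeta=e^{i\theta}$.

Put $\rho=\max_yg$, call the maximizing $y$ *active*, and let $\gamma(f)=\operatorname{ess\,sup}\rho(\cdot,f)$. Write $\partial g=(\partial g/\partial z_\ell)_\ell$ and let $\mathcal K=\{\partial g:y\text{ active}\}$. The remaining definitions are unchanged. The matrix problem is the case $g=u^*\Gamma u$, with $K$ the unit sphere of $\mathbb C^n$.

In §3 and §4 we write $f=f_*$ and assume that the points of $Z$ are noncritical. Let $\beta<\beta'<\pi/2$. Since $S_{\beta'}$ is a convex cone, a partition of unity and a rescaling give a compactly supported $C^1$ map $v:\mathbb C\times\mathbb C^N\to\mathbb C^N$ with

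$$a\cdot v(\zeta,z)\in S_{\beta'},\qquad\operatorname{Re}a\cdot v(\zeta,z)\ge1\qquad((\zeta,z)\in Z,\ a\in\mathcal K(\zeta,z)). \tag{4}$$

**Definition 4** A *dual pair* consists of a probability density $\psi$ on $\mathbb T$ and a measurable family $\nu_\zeta$ of probability measures on $K$, with two properties. For almost every $\zeta$ with $\psi(\zeta)>0$, the point $(\zeta,f(\zeta))$ is in $Z$ and $\nu_\zeta$ is carried by the active $y$. Also

$$F:=\psi\int\partial g(\zeta,y,f(\zeta))\,d\nu_\zeta(y)\in\zeta H^1_N .$$

The pair has *finite energy* if $\int\psi\mathcal D\,dm<\infty$.

In the matrix case $\Psi=\psi\int uu^*d\nu_\zeta(u)$ is a dual function with trace $\psi$. By measurable diagonalization, every dual function arises in this way.

For a dual pair put $\Phi=F/\zeta\in H^1_N$ and $X=F\cdot v(\zeta,f(\zeta))$. By (4),

$$X\in\overline{S_{\beta'}},\qquad\psi\le|X|\le C|F|\le C'\psi. \tag{5}$$

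Thus $F\not\equiv0$, and so $\log\psi\in L^1$. In particular $\psi>0$ almost everywhere, and the existence of a dual pair implies flatness.

### 3.2 Existence

**Lemma 3.1** *For any $f\in H^\infty_N$ there are $\kappa,C>0$, depending only on $g$ and an upper bound for $\|f\|_\infty$, such that*

$$g(\zeta,y,f(r\zeta))\le\gamma(f)+C(1-r)-\kappa V(r\zeta)\qquad(\zeta\in\mathbb T,\ y\in K,\ 0\le r<1).$$

PROOF. Choose $\kappa$ so that $g-2\kappa|z|^2$ is plurisubharmonic on a ball containing the closure of $f(\mathbb D)$, for all $\zeta$ and $y$. With $w=r\zeta$, the Poisson inequality gives

$$g(\zeta,y,f(w))+2\kappa V(w)\le\int g(\zeta,y,f(t))P_w(t)\,dm(t).$$

Write $t=\zeta e^{ix}$ with $|x|\le\pi$. For almost every $t$ we have $g(t,y,f(t))\le\gamma(f)$. Taylor's formula then gives

$$\begin{aligned}g(\zeta,y,f(t))&\le\gamma(f)-x\,g_\theta(\zeta,y,f(w))+C|x|\,|f(t)-f(w)|+Cx^2\\&\le\gamma(f)-x\,g_\theta(\zeta,y,f(w))+\kappa|f(t)-f(w)|^2+C'x^2 .\end{aligned}$$

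Integrate against $P_w$. The term linear in $x$ drops out because $P_w$ is even in $x$, and $x^2P_w(t)\le C(1-r)$. □

**Proposition 3.2** *A local solution has a dual pair of finite energy.*

PROOF. Let $\varepsilon>0$ be small and $r=1-\varepsilon$. Write $g_r$ and $\partial g_r$ for the values at $(\zeta,y,f(r\zeta))$. For $h$ in the unit ball of $\mathcal A_N$, apply Definition 2 to $f(r\,\cdot)+\sqrt\varepsilon\,h$. By Taylor's formula,

$$\max_{\zeta,y}\left[g_r+2\sqrt\varepsilon\operatorname{Re}\partial g_r\cdot h\right]\ge\gamma_*-C\varepsilon .$$

The probability measures on $\mathbb T\times K$ form a weak* compact convex set, and the bracket is affine in $h$. By the minimax theorem there is one such measure $\mu_\varepsilon$ for which the integral of the bracket is at least $\gamma_*-C\varepsilon$ for all these $h$. Combine this with Lemma 3.1, first for $h=0$ and then for general $h$. We obtain

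$$\int g_r\,d\mu_\varepsilon\ge\gamma_*-C\varepsilon,\qquad\int V(r\zeta)\,d\mu_\varepsilon\le C\varepsilon,\qquad\Big|\int\partial g_r\cdot h\,d\mu_\varepsilon\Big|\le C\sqrt\varepsilon. \tag{6}$$

Let $\Lambda_\varepsilon$ be the image of $\mu_\varepsilon$ under $(\zeta,y)\mapsto(\zeta,y,f(r\zeta))$. Let $\Lambda$ be a weak* limit along a sequence $\varepsilon\to0$. Lemma 3.1 gives $g\le\gamma_*$ on the support of $\Lambda$. Hence (6) implies

$$g=\gamma_*\quad\Lambda\text{-a.e.},\qquad\int\partial g\cdot h\,d\Lambda=0\quad(h\in\mathcal A_N). \tag{7}$$

For $\eta\ge\varepsilon$ we have $|t-r\zeta|\le|t-\zeta|+\eta$. So the middle inequality of (6) gives

$$\iint\frac{|f(t)-z|^2}{(|t-\zeta|+\eta)^2}\,dm(t)\,d\Lambda_\varepsilon(\zeta,y,z)\le C .$$

The inner integral is continuous in $(\zeta,z)$. Let $\varepsilon\to0$ and then $\eta\to0$ to get

$$\int\mathcal D(\zeta,z)\,d\Lambda<\infty. \tag{8}$$

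By §1, (7) and (8), for $\Lambda$-almost every $(\zeta,y,z)$ we have $z=f(\zeta)$, the point $(\zeta,z)$ is in $Z$, and $y$ is active.

Let $\lambda$ be the image on $\mathbb T$ of the vector measure $\partial g\,d\Lambda$. By (7) and the F. and M. Riesz theorem, $d\lambda=F\,dm$ with $F\in\zeta H^1_N$. If $E\subset\mathbb T$ is a Borel null set, (4) gives

$$\Lambda\{\zeta\in E\}\le\operatorname{Re}\int_Ev(\zeta,f(\zeta))\cdot d\lambda=0 .$$

Thus the marginal of $\Lambda$ on $\mathbb T$ has the form $\psi\,dm$. Disintegrating $\Lambda$ produces $\nu_\zeta$, and (8) says that the energy is finite. □

**Remark 3.3** Suppose $f$ and all competitors have real coefficients, and $g(\bar\zeta,\iota y,\bar z)=g(\zeta,y,z)$ for a continuous involution $\iota$ of $K$, possibly the identity. The proof then gives $\operatorname{Re}\int\partial g\cdot h\,d\Lambda=0$ for $h$ with real coefficients. The reflection $(\zeta,y,z)\mapsto(\bar\zeta,\iota y,\bar z)$ conjugates this integrand. Averaging $\Lambda$ with its reflection therefore gives (7) for these $h$, and by linearity for all $h$. It also preserves (8). Minimality is not used again, so Theorem 1 holds under this convention too.

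### 3.3 Integrability

**Proposition 3.4** *For a dual pair of finite energy, $\psi\in L^p$ for every $p<p_*$.*

PROOF. Let $Q$ be analytic near $\overline{\mathbb D}$. Green's formula gives

$$\frac1{2\pi i}\int_{|w|=r}Q\,\Phi\cdot v(w,f(w))\,dw=\frac1\pi\int_{|w|<r}Q\,\Phi\cdot\frac{\partial}{\partial\bar w}[v(w,f(w))]\,dA .$$

As $r\to1$, the dilates of $\Phi$ converge in $L^1$, and those of $v(w,f(w))$ converge boundedly almost everywhere. Therefore

$$\Big|\int XQ\,dm\Big|\le C\int_{\mathbb D}|\Phi Q|(1+|f'|)\,dA. \tag{9}$$

Let $1<p<p_*$, and choose $\beta'>\beta$ with $p<\pi/(2\beta')$. Suppose that $\psi\in L^{p/2}$, so that $\Phi\in H^{p/2}_N$. By (3), (5) and finite energy, $\int|\Phi|(1+|f'|^2)\,dA<\infty$. With $p'=p/(p-1)$, the Cauchy–Schwarz and Hölder inequalities and (F1) give

$$\Big|\int XQ\,dm\Big|^2\le C\int_{\mathbb D}|\Phi||Q|^2dA\le C\|\Phi\|_{L^p(dA)}\|Q\|^2_{L^{2p'}(dA)}\le C\|\Phi\|_{H^{p/2}}\|Q\|^2_{H^{p'}} .$$

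By Lemma A in the Appendix, $X\in L^p$. Hence $\psi\in L^p$.

The supposition $\psi\in L^{p/2}$ is automatic for $p\le2$. Finitely many doublings therefore reach any $p<p_*$. □

Propositions 3.2 and 3.4, with the remarks after (5), prove Theorem 1(a).

## 4 Regularity of Optima

### 4.1 Localizing the Energy

Fix a dual pair of finite energy. Put

$$b=\psi\int g_\theta(\zeta,y,f(\zeta))\,d\nu_\zeta(y),\qquad G(w)=2wF(w)\cdot f'(w).$$

Note that $|b|\le C\psi$.

**Lemma 4.1** *We have $G\in H^p$ for $1<p<p_*$, and almost everywhere on $\mathbb T$,*

$$\operatorname{Im}G=b,\qquad\operatorname{Re}G\ge2\kappa\psi\mathcal D-C\psi. \tag{10}$$

PROOF. Fix $\omega\in\mathbb R$ and write $w_\varepsilon=we^{-\varepsilon(1+i\omega)}$. The functions

$$G_\varepsilon(w)=\tfrac2\varepsilon F(w)\cdot(f(w)-f(w_\varepsilon))$$

are in $H^1$ and tend to $(1+i\omega)G$ in $\mathbb D$ as $\varepsilon\downarrow0$.

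On $\mathbb T$ put $\Delta=f(\zeta)-f(\zeta_\varepsilon)$. For almost every $\zeta$ and all active $y$, Taylor's formula gives

$$2\operatorname{Re}\partial g(\zeta,y,f(\zeta))\cdot\Delta\ge\gamma_*-g(\zeta,y,f(\zeta_\varepsilon))-C|\Delta|^2 .$$

Lemma 3.1 at the frequency $\zeta e^{-i\varepsilon\omega}$ gives

$$g(\zeta,y,f(\zeta_\varepsilon))\le\gamma_*+C\varepsilon-\kappa V(\zeta_\varepsilon)+\varepsilon\omega\,g_\theta(\zeta,y,f(\zeta))+C(|\Delta|^2+\varepsilon^2\omega^2).$$

Combine these, integrate against $\nu_\zeta$, and multiply by $\psi/\varepsilon$:

$$\operatorname{Re}G_\varepsilon\ge\kappa\psi\frac{V(\zeta_\varepsilon)}\varepsilon-C\psi-\omega b-C\psi\Big(\frac{|\Delta|^2}\varepsilon+\varepsilon\omega^2\Big).$$

Here $C$ does not depend on $\omega$. By (2), $|\Delta|^2/\varepsilon$ is at most $C_\omega\mathcal D(\zeta)$ and tends to $0$ almost everywhere. Since $\psi\mathcal D\in L^1$, the last term tends to $0$ in $L^1$. By Fatou's lemma, $\liminf V(\zeta_\varepsilon)/\varepsilon\ge2\mathcal D(\zeta)$ almost everywhere.

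Take Poisson integrals and use Fatou's lemma again. In $\mathbb D$ we get

$$\operatorname{Re}G-\omega\operatorname{Im}G\ge P[2\kappa\psi\mathcal D-C\psi]-\omega P[b].$$

Since $\omega$ is arbitrary, $\operatorname{Im}G=P[b]$. Proposition 3.4 and the theorem of M. Riesz give $G\in H^p$. Radial limits give (10). □

For $w\in\mathbb D$ define

$$M_\tau(w)=\int\psi(\zeta)\,|1-\bar w\zeta|^{-\tau}dm(\zeta).$$

**Lemma 4.2** *Let $0<\sigma<1$ and $\tau\in\mathbb R$. With constants independent of $w$,*

$$\int\psi\mathcal D\,|1-\bar w\zeta|^{-\sigma}dm\le CM_\sigma(w), \tag{11}$$

$$\Big|\int X\zeta(1-\bar w\zeta)^{-\tau}dm\Big|^2\le CM_\sigma(w)M_{2\tau-1-\sigma}(w). \tag{12}$$

PROOF. The function $q(\xi)=(1-\bar w\xi)^{-\sigma}$ satisfies $\operatorname{Re}q\ge\cos(\sigma\pi/2)|q|$. Since $G(0)=0$, we have $\int Gq\,dm=0$. Hence $\int\operatorname{Re}G\operatorname{Re}q\,dm=\int b\operatorname{Im}q\,dm$, and (11) follows from (10).

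By (9) and Cauchy–Schwarz, the left side of (12) is at most

$$C\int_{\mathbb D}|\Phi q|(1+|f'|^2)\,dA\ \int_{\mathbb D}|\Phi|\,|1-\bar w\xi|^{\sigma-2\tau}dA .$$

The first integral is at most $CM_\sigma$, by (3) and (11). The second is at most $CM_{2\tau-1-\sigma}$, by (F2) applied to $\Phi\,(1-\bar w\xi)^{1+\sigma-2\tau}$. □

### 4.2 Hölder Continuity off a Small Set

**Proposition 4.3** *Let a dual pair have finite energy, and let $0<\alpha<2s_*$. There is $M_0<\infty$ such that $f$ is Hölder of every order $s<\alpha/2$ near each $\zeta_1\in\mathbb T$ for which*

$$\int\psi(\zeta)|\zeta-\zeta_1|^{\alpha-2}dm>M_0. \tag{13}$$

PROOF. Choose $\beta'>\beta$ and $L\ge2$ with

$$\beta'+\alpha\pi/2+2\arcsin(1/L)<\pi/2 .$$

For $w=r\zeta_0$ with $\zeta_0\in\mathbb T$, put $x=\bar\zeta_0\zeta$ and

$$Q=-x(1-rx)^{\alpha-2},\qquad J=\{\zeta\in\mathbb T:|\zeta-\zeta_0|<L(1-r)\}.$$

Off $J$ we have $1-rx=(1-x)(1+\eta)$ with $|\eta|\le1/L$. Since $-x(1-x)^{-2}=|1-x|^{-2}$, it follows that

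$$Q=|1-x|^{-2}(1+\eta)^{-2}(1-rx)^\alpha .$$

By (5) and the choice of $\beta'$ and $L$, we get $\operatorname{Re}(XQ)\ge c\psi|Q|$ off $J$. On $J$ we use $|Q|\le(1-r)^{\alpha-2}$. Now (12), with $\tau=2-\alpha$ and $\sigma=1-\alpha$, gives

$$M_{2-\alpha}\le C(1-r)^{\alpha-2}\int_J\psi\,dm+C(M_{1-\alpha}M_{2-\alpha})^{1/2}.$$

By Hölder's inequality $M_{1-\alpha}\le M_{2-\alpha}^{(1-\alpha)/(2-\alpha)}$, so the last term can be absorbed when $M_{2-\alpha}$ is large. Thus there are $M_0$ and $c>0$, independent of $w$, such that

$$M_{2-\alpha}(w)\ge M_0\quad\Longrightarrow\quad\int_J\psi\,dm\ge c(1-r)^{2-\alpha}M_{2-\alpha}(w). \tag{14}$$

If (13) holds, Fatou's lemma shows that $M_{2-\alpha}(w)\ge M_0$ for all $w\in\mathbb D$ near $\zeta_1$. Fix such a $w$. For $\zeta\in J$ and $t\in\mathbb T$ we have $|t-\zeta|\le(L+2)|t-w|$, and so

$$(1-r^2)^2|f'(w)|^2\le V(w)\le\int|f-f(\zeta)|^2P_w\,dm\le C(1-r)\mathcal D(\zeta).$$

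The first inequality is Bessel's, applied to $f$ composed with a disk automorphism taking $0$ to $w$. Integrate against $\psi$ over $J$ and use (11). For any $\sigma\in(0,1)$,

$$(1-r)|f'(w)|^2\int_J\psi\,dm\le C(1-r)^\sigma M_\sigma(w)\le C(1-r)^\sigma M_{2-\alpha}(w).$$

With (14) this gives $|f'(w)|^2\le C(1-r)^{\sigma+\alpha-3}$. Take $\sigma=1-\alpha+2s$ and apply (F3). □

PROOF OF THEOREM 1(b). Choose $\alpha\in(2s,2s_*)$, and let $\Sigma$ be the set where (13) fails. It is closed by Fatou's lemma. The integral in (13) diverges at each Lebesgue point where $\psi>0$, so $m(\Sigma)=0$.

If $\Sigma\ne\emptyset$, each complementary arc $J$ has an endpoint in $\Sigma$. Hence $\int_J\psi\,dm\le Cm(J)^{2-\alpha}$. Jensen's inequality gives

$$\int_J\log\psi\,dm\le m(J)\log\left(Cm(J)^{1-\alpha}\right).$$

Sum over $J$ and use $\log\psi\in L^1$. □

### 4.3 Removing the Exceptional Set

**Lemma 4.4** *Let $\beta<\beta'<\pi/2$, and let $k\in\zeta^{-d}H^\infty_N$ for some integer $d\ge0$. Suppose that for almost every $\zeta$ and all $a\in\mathcal K(\zeta,f(\zeta))$,*

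$$a\cdot k(\zeta)\in S_{\beta'},\qquad\operatorname{Re}a\cdot k(\zeta)\ge1/2 .$$

*Then:*

1. *every dual pair has $\psi\in L^p$ for all $p<\pi/(2\beta')$;*
2. *$f$ is Hölder on $\overline{\mathbb D}$ of every order $s<1/2-\beta'/\pi$.*

PROOF. For any dual pair, $Y=F\cdot k$ satisfies $|Y|\asymp\psi$ and $|\arg Y|\le\beta'$. Let $O$ be the outer function of (F4) with $\varphi=\arg Y$. Then $R=Y/O$ is nonnegative, and $\zeta^dR\in H^{1/2}$.

Write $\zeta^dR=\Theta q^2$ with $\Theta$ inner and $q\in H^1$ outer. Then $R=|q|^2$, so $\zeta^d\bar q=\Theta q\in H^1$. Hence $q$ is a polynomial, and

$$\psi\asymp|q|^2|O| .$$

This proves the first assertion.

Now take a pair of finite energy, and fix $p\in(1,\pi/(2\beta'))$. Let $\zeta_1,\dots,\zeta_l$ be the zeros of $q$ on $\mathbb T$, with multiplicity. Put

$$R_0(w)=\prod_j(w-\zeta_j)(w^{-1}-\bar\zeta_j),\qquad\psi_1=\psi/R_0\asymp|O| .$$

The function $F/R_0$ is in the Smirnov class, vanishes at $0$, and has boundary values in $L^p$. So it belongs to $\zeta H^p_N$. After normalization, $(\psi_1,\nu)$ is therefore a dual pair.

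*Claim: this pair has finite energy.* Let $G$ and $b$ belong to the original pair. Since $|b|/R_0\le C\psi_1$, there is $B\in H^p$ with $\operatorname{Im}B=b/R_0$ on $\mathbb T$. Put $W=G/R_0-B$.

The function $R_0W=G-R_0B$ lies in $\zeta^{-l}H^1$ and is real on $\mathbb T$, so it is a trigonometric polynomial. Thus $W$ is rational and real on $\mathbb T$. From $G/R_0=2w(F/R_0)\cdot f'$ we get

$$|W(w)|\le C(1-|w|)^{-1-1/p}.$$

Hence any pole of $W$ on $\mathbb T$ is simple. By (10),

$$W\ge2\kappa\psi_1\mathcal D-C\psi_1-\operatorname{Re}B\qquad\text{on }\mathbb T. \tag{15}$$

So the negative part of $W$ is integrable. This excludes simple poles, across which $W$ would change sign. Therefore $W$ is bounded on $\mathbb T$, and (15) proves the claim.

Finally, let $0<\alpha<1-2\beta'/\pi$ and $\zeta_0\in\mathbb T$. By (F4) and Hölder's inequality, $\int\psi_1^{-1}|\zeta-\zeta_0|^{-\alpha}dm<\infty$. On the other hand,

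$$\infty=\Big(\int\frac{dm}{|\zeta-\zeta_0|}\Big)^2\le\int\psi_1|\zeta-\zeta_0|^{\alpha-2}dm\ \int\psi_1^{-1}|\zeta-\zeta_0|^{-\alpha}dm .$$

So the new pair satisfies (13) at every point of $\mathbb T$, and Proposition 4.3 gives the second assertion. □

PROOF OF THEOREM 1(c). Suppose $f\in\mathcal A_N$, and let $\beta'\in(\beta,\pi/2)$. By flatness, $Z$ is the whole graph of $f$. The numbers $a\cdot v$ in (4) form a compact subset of $S_{\beta'}$. Hence a trigonometric polynomial $k$ uniformly close to $v(\zeta,f(\zeta))$ satisfies the hypothesis of Lemma 4.4. Let $\beta'\downarrow\beta$.

Suppose instead that (S) holds. By compactness, $\operatorname{Re}a\cdot v_{\zeta_0}(z)>0$ for all $a\in\mathcal K(\zeta,z)$ when $(\zeta,z)\in Z$ and $\zeta$ is near $\zeta_0$. A finite partition of unity $\chi_j$ on $\mathbb T$ then gives

$$\operatorname{Re}a\cdot\sum_j\chi_j(\zeta)v_{\zeta_j}(z)\ge c>0\qquad((\zeta,z)\in Z,\ a\in\mathcal K(\zeta,z)).$$

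This persists, with a smaller $c$, when the $\chi_j$ are replaced by nearby trigonometric polynomials. A multiple of $\sum\chi_jv_{\zeta_j}(f)$ now satisfies the hypothesis of Lemma 4.4 for some $\beta'<\pi/2$. Hence $f\in\mathcal A_N$, and the first case applies. □

**Remark 4.5** For $f_*\in\mathcal A_N$, the existence of a dual function and the $L^p$ assertion in (c) need no plurisubharmonicity. Run the proof of Proposition 3.2 with $f$ in place of $f(r\,\cdot)$. Then $g\le\gamma_*$ and $z=f(\zeta)$ are automatic, so Lemma 3.1 and (8) are not needed to obtain a dual pair. The first assertion of Lemma 4.4 uses neither of them.

### 4.4 Bounded Dual Functions

PROOF OF THEOREM 1(d). After extension and a cutoff, the given $v$ satisfies (4) for every $\beta'>0$. So $\beta=0$, and for this $v$ we have $X=\psi$. By Proposition 3.4, $\psi$ is in every $L^p$ with $p<\infty$.

Let $1/2<\sigma<1$. Hölder's inequality shows that $M_\sigma$ is bounded on $\mathbb D$. Hence $M_{3-\sigma}(w)\le C(1-|w|)^{2\sigma-3}$. Put

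$$H(w)=\int\frac{\psi(\zeta)}{1-w\bar\zeta}\,dm(\zeta).$$

Then $\overline{H'(w)}=\int\psi\,\zeta(1-\bar w\zeta)^{-2}dm$, so (12) with $\tau=2$ gives $|H'(w)|\le C(1-|w|)^{\sigma-3/2}$. By (F3), $\psi=2\operatorname{Re}H-1$ is Hölder of order $\sigma-1/2$. Finally, $0\le\Psi\le\psi I$. □

## 5 Examples

Fix $\beta_0\in(0,\pi/2)$. Let $\Omega$ be the lens $\{x:|x+c|\le R,\ |x-c|\le R\}$, where $c=R\sin\beta_0$. At each of its two corners the outer normals make an angle $2\beta_0$. Conformal maps of $\mathbb D$ onto its interior and exterior are compositions of Möbius maps and a power, which gives the estimates used below. The examples all have the real symmetry required in [HMW].

**Example 1. The range $p<p_*$ is exact.** Take $N=1$ and

$$\Gamma=\operatorname{diag}\left(|\bar\zeta+z+c|^2,\ |\bar\zeta+z-c|^2\right).$$

Choose $R$ so that the conformal map of $\mathbb D$ onto the exterior of $\Omega$ has the form $k(w)=1/w+f_*(w)$. Near $\pm i$, the preimages of the corners, $|k'(w)|\asymp|w\mp i|^{2\beta_0/\pi}$. Hence $F=-1/(wk')$ is in $\zeta H^1$.

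The outer normal to $\Omega$ at $k(\zeta)$ has the direction of $-\zeta k'(\zeta)$. So $F=a/(R|k'|)$ on $\mathbb T$, where $a$ is the active gradient. This gives a dual function whose trace $\psi$ is a constant multiple of $1/|k'|$. By convexity, every $h\in H^\infty$ satisfies

$$\gamma(h)-R^2\ge2\operatorname{Re}\int\psi\,a\,(h-f_*)\,dm=0 .$$

Thus $f_*$ is a global solution, and $\beta=\beta_0$.

The largest eigenvalue is simple off $\pm i$. So if $F_1$ comes from another dual function, then $F_1/F=-wk'F_1$ is real on $\mathbb T$. It is also in $H^1$, hence constant. The dual function is therefore unique, and it is not in $L^{p_*}$.

The same argument applies to problem (1), with a square in place of $\Omega$. There $k'=-w^{-2}(1+w^4)^{1/2}$ and $\beta=\pi/4$. The dual function has trace proportional to $|1+\zeta^4|^{-1/2}$. So the $L^2$ assumption of [HMW, §4] fails in their Case III. By Theorem 1(c), it holds at continuous solutions whenever $Z$ is noncritical and $\beta<\pi/4$.

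**Example 2. The exponent $s_*$ cannot be raised.** Now choose $R$ so that the conformal map onto the interior of $\Omega$ has the form $k(w)=w+w^2f_1(w)$. Put $\alpha=1-2\beta_0/\pi$.

Let $\varphi_+$ be a smooth real function on $\mathbb T$, odd in $\theta$, and equal to $\alpha\theta/2$ for $|\theta|\le\pi/2$. Let $\varphi_-(\zeta)=\varphi_+(-\zeta)$. Take $\Gamma=\operatorname{diag}(g_+,g_-)$ and $f_*=(f_1,f_2)$, where

$$g_\pm=|\zeta+\zeta^2z_1\pm c|^2+\left(\operatorname{Im}(e^{-i\varphi_\pm}z_2)\right)^2,\qquad f_2(w)=\eta(1+w^2)^{\alpha/2}.$$

On the half circle $\pm\operatorname{Re}\zeta\ge0$ we have $g_\pm(\zeta,f_*)=R^2$. On the rest of the circle,

$$|k\pm c|^2=R^2-4c|\operatorname{Re}k|\le R^2-c'|1+\zeta^2|^\alpha,$$

so $g_\pm(\zeta,f_*)<R^2$ there if $\eta>0$ is small.

If $\gamma(h)<R^2$, then $w+w^2h_1$ maps $\mathbb D$ into a compact subset of the interior of $\Omega$. This contradicts the Schwarz lemma, so $f_*$ is a global solution. Both entries are active only at $\pm i$, where $f_2=0$, so $\beta=\beta_0$. The function $f_2$ is not Hölder of any order above $\alpha/2=s_*$.

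We do not decide whether the endpoint $s=s_*$ always holds in Theorem 1.

**Example 3. The only minimizer may be discontinuous.** On $\mathbb C^2$ let

$$u_1=|k_1|^2+|k_1|^{-2}+|k_1k_2-1|^2,\qquad u_2=|k_1k_2-1|^2+\eta|k|^2-\tfrac18 .$$

Take $\eta>0$ so small that $u_2<0$ on $E=\{(x,1/x):|\log|x||\le\pi/4\}$. The set $U=\{u_2<1/8\}$ is bounded, and $k_1\ne0$ on its closure.

For large $M$, let $\Gamma_0$ be a regularized maximum of $u_1$ and $Mu_2$ on $U$, and let $\Gamma_0=Mu_2$ elsewhere. Then $\Gamma_0$ is smooth, positive and strictly plurisubharmonic. It equals $u_1$ near $E$, is at least $u_1$ on $U$, and exceeds $\gamma_*:=2\cosh(\pi/2)$ off $U$. Put

$$\Gamma(\zeta,z)=\Gamma_0(1+\zeta+\zeta^2z_1,\ 1-\zeta+\zeta^2z_2).$$

Competitors correspond to bounded analytic maps $k$ with $k(0)=(1,1)$ and $k'(0)=(1,-1)$. The map $k=(e^{\arctan w},e^{-\arctan w})$ has performance $\gamma_*$.

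Conversely, let $k$ have performance at most $\gamma_*$. The maximum principle gives $u_1(k)\le\gamma_*$ in $\mathbb D$, so $|\operatorname{Re}\log k_1|\le\pi/4$. The Schwarz lemma forces $\log k_1=\arctan w$. Then $u_1(k)\le\gamma_*$ on $\mathbb T$ forces $k_1k_2=1$.

So the minimizer is unique, and it is discontinuous at $\pm i$. The gradient does not vanish on its essential graph. Parts (a), (b) and (d) of Theorem 1 apply to it, and $\Sigma$ cannot be empty.

**Remark 5.1** Noncriticality cannot be dropped from (a). For $\Gamma=|z|^2+2+\operatorname{Re}\zeta$, the solution $f_*=0$ is not flat and has no dual function.

Strictness of plurisubharmonicity cannot be dropped from (b). In Case V of [HMW], where $\Gamma=\operatorname{diag}(|\bar\zeta+z_1|^2,|0.2\bar\zeta+z_2|^2)$, every $(0,f_2)$ with $\|f_2\|_\infty<0.8$ is a solution.

# Part II. Uncertain Plants

## 6 Optimality Conditions for UNCOPT

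The problem UNCOPT of [HMW] is to minimize

$$\operatorname*{ess\,sup}_\zeta\ \max_{\alpha\in\mathcal P_\zeta}\ \tilde\Gamma(\zeta,\alpha,f(\zeta)),$$

where $\tilde\Gamma$ is scalar and $\mathcal P_\zeta$ is the uncertainty set at frequency $\zeta$. Theorem 3 of [HMW] assumes that the critical points in $\alpha$ are given by finitely many $C^1$ functions. In the next result the worst case parameters may be infinite in number, and may merge or jump as $\zeta$ varies.

**Theorem 2** *Let $\tilde\Gamma$ be $C^2$ and strictly plurisubharmonic in $z$. Suppose $\mathcal P_\zeta=\{\alpha(\zeta,y):y\in K\}$, where $K$ is a compact metric space and $\alpha,\alpha_\theta,\alpha_{\theta\theta}$ are jointly continuous. Put*

$$g(\zeta,y,z)=\tilde\Gamma(\zeta,\alpha(\zeta,y),z).$$

*Let $f_*\in H^\infty_N$ be a local solution to UNCOPT in the sense of Definition 2, and suppose every point of $Z$ is noncritical. Then (a)–(d) of Theorem 1 hold, with dual pairs in place of dual functions and $\psi$ in place of $\Psi$ and $\operatorname{tr}\Psi$.*

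PROOF. The function $g$ satisfies the assumptions of §3.1, and §3 and §4 were carried out under those assumptions. □

# Part III. Appendix

## 8 Appendix: Functions with Values in a Sector

**Lemma A** *Let $0<\beta'<\pi/2$ and $1<p<\pi/(2\beta')$. Suppose $X\in L^1$ takes values in $S=\overline{S_{\beta'}}$, and $|\int XQ\,dm|\le C\|Q\|_{p'}$ for all analytic polynomials $Q$. Then $X\in L^p$.*

PROOF. By the Hahn–Banach theorem there is $X_2\in L^p$ such that $X_1=X-X_2$ annihilates the analytic polynomials. Thus $X_1\in\zeta H^1$, and $\operatorname{dist}(X_1,S)\le|X_2|$ on $\mathbb T$. The distance to $S$ is a convex function, so Jensen's inequality gives

$$\int\operatorname{dist}(X_1(r\zeta),S)^p\,dm\le\|X_2\|_p^p\qquad(r<1).$$

Define

$$U(te^{i\phi})=\begin{cases}-t^p\cos p\phi,&|\phi|\le\pi/p,\\ t^p,&\pi/p\le|\phi|\le\pi.\end{cases}$$

This function is $C^1$ on $\mathbb C$, harmonic in the first region and subharmonic in the second. Hence it is subharmonic. It is homogeneous of degree $p$, and it is negative on $S\setminus\{0\}$ because $p\beta'<\pi/2$. By compactness of the unit circle there are $c,C>0$ with

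$$U(x)\le-c|x|^p+C\operatorname{dist}(x,S)^p .$$

Therefore

$$0=U(X_1(0))\le\int U(X_1(r\zeta))\,dm\le-c\int|X_1(r\zeta)|^pdm+C\|X_2\|_p^p .$$

Thus $X_1\in H^p$, and $X\in L^p$. □
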